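# Matching the Best Abstraction Without the Markov Assumption: Regret Bounds for Reach-Avoid Tasks and for LTL on Settling Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for learning linear temporal logic (LTL) controllers assume that the observed process is a finite Markov decision process (MDP). This typically fails when a continuous system is observed through a grid, when part of the state is hidden, or when the dynamics drift. We allow the next observation to depend arbitrarily on the past. Regret is measured against the satisfaction probability certified by a sound polytopic abstraction, such as an interval MDP, on the same finite set of observations. The learner knows neither the system nor the abstraction.

Consider $n$ observed states, actions $A$, and $K$ episodes with deadline parameter $H$. For reach-avoid tasks we obtain regret $\tilde O(n\sqrt{|A|K})+K\tau/H$ on every system, where $\tau$ is a hitting time of the abstraction. For general LTL we obtain regret $\tilde O(n\sqrt{|A|K})$ against the best abstraction, provided that runs settle into their recurrent behavior by time $H$ with high probability. In that case $n$ counts the states of the product with a parity automaton. The $\tilde O$ terms depend on $H$ only through $\log\log H$ and contain no minimum transition probability. Finite partially observed systems settle, as do time-invariant systems with bounded transition densities on a bounded domain. We show that sublinear regret for LTL is impossible if the settling assumption is simply dropped. The learner is not computationally efficient.

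## 1. Introduction

We study how to learn a controller for an LTL specification by interacting with an unknown stochastic system. Majumdar, Salamati and Soudjani (2025) proposed to judge such a learner by its *regret*, the satisfaction probability that it loses over $K$ episodes. They gave a regret-free algorithm for finite MDPs with a known lower bound $p_{\min}$ on the nonzero transition probabilities.

The systems that motivate this problem are rarely finite MDPs. When a continuous state space is cut into cells, the law of the next cell depends on the position inside the current one, and hence on the history. Formal synthesis handles this with an *abstraction*, a set of distributions for each cell and action that contains every law that can occur. Solving the resulting game gives a controller with a certified satisfaction probability. Building the abstraction, however, requires a model or a separate identification phase.

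In this paper we ask whether an online learner can do as well as the best abstraction without building one. We prove three results.

- **Reach-avoid tasks (Thm. 4.3).** On every system and against every sound abstraction $U$, the regret is $\tilde O(n\sqrt{|A|K})+K\tau_U/H$. Here $H$ bounds the mean episode length and $\tau_U$ is a hitting time of $U$.
- **General LTL (Thm. 5.1).** Suppose that, with high probability, the transitions seen between times $H$ and $2H$ are those that recur forever. Then the regret against the best sound abstraction is $\tilde O(n\sqrt{|A|K})$. An unknown exponential settling rate costs only an additive term (Cor. 5.2).
- **A limit (Prop. 5.4).** With no settling assumption, no learner is regret-free for $\Diamond\Box\neg\mathsf{bad}$.

A finite MDP is its own abstraction, so the setting of Majumdar et al. (2025) is a special case. Their bound has leading term $n\sqrt{|A|K\alpha_K}$, and their estimate of $\alpha_K$ is of order $np_{\min}^{-n}$, up to logarithms. In that setting our LTL bound replaces $\alpha_K$ by $\log(n|A|K\log(e/p_{\min})/\delta)$, where $\delta$ is the failure probability. It also needs no graph-learning phase. Like their algorithm, ours executes one deterministic positional policy per episode.

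Without the Markov property there are no fixed transition probabilities to estimate. Our learner instead keeps weights on *certificates*, which are candidate proofs that some controller achieves some probability. Certificates bet on the observed transitions. The main step is to find a policy for which any shortfall from the average certified probability is paid for by the certificates. The payment takes the form of lost bets or refuted liveness claims.

## 2. Related Work

Four lines of work are closest to ours.

**Learning for LTL on MDPs:** LTL is not PAC-learnable without side information (Yang et al., 2022; Alur et al., 2022). Perez et al. (2024) obtain PAC bounds from a recurrence time, and our settling condition is modeled on theirs. Le et al. (2024) and Palasamudram et al. (2026) prove convergence in the limit. Majumdar et al. (2025) introduced the regret criterion and the episodic protocol that we use. All these results concern finite MDPs.

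**Abstraction-Based Synthesis:** Interval MDPs and stochastic games are standard abstractions of continuous systems (Lahijanian et al., 2015; Majumdar et al., 2024). Data-driven methods construct an abstraction from samples and then solve it (Zhang and Soudjani, 2026; Badings et al., 2026). We bound the loss incurred during learning, and do not output an abstraction.

**Learning Against a Hidden Opponent:** Our benchmark is the value of a game whose opponent is not observed. For a fixed finite horizon, Tian et al. (2021) obtained regret of order $K^{2/3}$. Appel and Kosoy (2025) obtained $\tilde O(H\sqrt{|S|^3|A|K})$, and Liu et al. (2026) obtained $\sqrt K$ regret against a stronger benchmark. These works treat finite-horizon rewards and do not address liveness.

We take the idea of a market of betting hypotheses from Appel and Kosoy, who build on Shafer and Vovk (2001). Favoring hypotheses that promise more follows Zhang (2022). Our certificates combine supermartingale certificates (Abate et al., 2024) with progress measures (Jurdziński, 2000). Giacobbe et al. (2026) use betting to monitor a given certificate. The new ingredient here is Lem. 4.2, which turns a weighted population of certificates into one positional policy for a parity objective, at a cost independent of the horizon.

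**Horizon-Free Learning:** For finite-horizon MDPs, dependence on the horizon can be removed (Li et al., 2021; Zhang et al., 2022). Zhou et al. (2026) achieve regret $\tilde O(\sqrt{|S||A|K}+|S|^8|A|^3)$. Their leading term is smaller than ours, but these analyses need a fixed Markov kernel.

## 3. Preliminaries

**Notation:** We write $\Delta(S)$ for the distributions on $S$ and $\mathbf 1_s$ for the point mass at $s$. For $V:S\to\mathbb R$, let $p\cdot V=\sum_s p(s)V(s)$. Logarithms are natural, and $C_0$ denotes a sufficiently large absolute constant.

**Systems:** A system has a finite set $S$ of observed states, labeled with atomic propositions, a finite action set $A$, and an initial state $s_{\rm init}$. In episode $k$, after the history $h=s_0a_0\dots s_t$ and the action $a$, the next state has law $T_k(\cdot|h,a)$. The kernel $T_k$ is arbitrary. It may depend on all earlier episodes and on the learner's current policy $\pi_k$. A system is *time-invariant* if it uses the same kernel in every episode. Each episode defines an infinite run, of which the learner sees a finite prefix. A policy is *positional* if it is a map $S\to A$.

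**Abstractions:** An abstraction $U$ assigns a nonempty polytope $U(s,a)\subseteq\Delta(S)$ to each state-action pair. It is *sound* if every kernel that the system can use satisfies $T_k(\cdot|h,a)\in U(s,a)$ whenever $h$ ends in $s$. It defines a finite game: the controller chooses $a$, an opponent chooses a vertex of $U(s,a)$, and the next state is drawn from that vertex. Let $v^U$ be the value of this game at $s_{\rm init}$ for the specification $\varphi$, and let
$$v^\sharp=\sup\{v^U:U\text{ is sound}\}.$$
For a finite MDP, $v^\sharp$ is the optimal satisfaction probability. For a continuous system observed through cells, the law given an observed history is an average over points of the current cell. So any polytopes that contain all the pointwise laws are sound.

**LTL and Parity Conditions:** Given priorities $\Omega:S\to\mathbb N_0$, a run is *accepting* if the largest priority seen infinitely often is even. Every LTL formula has a deterministic parity automaton.

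A *loop* $(I,Z)$ consists of a nonempty $I\subseteq S$ and nonempty sets $Z(s)\subseteq I$, for $s\in I$, such that the edges $s\to z$ with $z\in Z(s)$ make $I$ strongly connected. The loop is *rejecting* if its largest priority is odd. The transitions that a run takes infinitely often form its *limit loop*.

We use Theorem 5.2 of Gimbert and Kelmendi (2014). It states that in a finite perfect-information zero-sum stochastic game with a bounded, measurable, shift-invariant and submixing payoff, the maximizer has a deterministic positional strategy that is optimal from every state. Suppose that the payoff depends only on the largest color seen infinitely often. A shuffle of two plays then has the payoff of one of them, so both this payoff and its negative qualify. This gives the following.

**Fact 3.1.** *In such a game both players have deterministic positional strategies that are optimal from every state.*

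As usual, the values satisfy the one-step optimality equations, and these strategies use only moves that attain them.

**Regret Analysis:** Let $v_k$ be the probability that the infinite run generated by $\pi_k$ and $T_k$ satisfies $\varphi$. We define
$$R_U(K)=\sum_{k=1}^K(v^U-v_k),\qquad R(K)=\sum_{k=1}^K(v^\sharp-v_k).$$
For $n\ge2$ states, an integer $H\ge3$ and $\delta\in(0,1)$, put
$$\Lambda=\log\frac{n|A|K\log H}{\delta}.$$

## 4. Regret-Free Learning for Until Formulas

Let $\varphi=\neg\mathsf{Avoid}\ \mathsf U\ \mathsf{Goal}$. Let $G$ be the set of goal states and $B$ the set of other states labeled $\mathsf{Avoid}$. We treat both as absorbing.

> **Problem 1.** Given $S,A,G,B$ and $\delta$, achieve sublinear regret $R_U(K)$ with probability $1-\delta$, without knowing the system or the sound abstraction $U$.

We use a random deadline. At each step from a non-absorbing state, an independent coin sends the run to a new absorbing state $\bot$ with probability $1/H$. This *stopped system* has $n=|S|+1$ states. We give priority $2$ to $G$ and priority $1$ to all other states. An episode ends on absorption, at which point its limit loop is known.

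We describe the algorithm for any system with $n$ states and arbitrary priorities, since Sec. 5 uses it again.

### 4.1. Methodology

**Certificates:** A certificate $c=(\pi_c,V_c,\mathcal Z_c)$ consists of a positional policy, a function $V_c:S\to[0,1]$, and a family $\mathcal Z_c(s)$ of nonempty subsets of $S$ for each state $s$. We require two properties.

- **(C1)** If $Z\in\mathcal Z_c(s)$, then either $V_c(z)>V_c(s)$ for some $z\in Z$, or $V_c(z)=V_c(s)$ for all $z\in Z$.
- **(C2)** $V_c$ vanishes on every rejecting loop $(I,Z)$ that has $Z(s)\in\mathcal Z_c(s)$ for all $s\in I$.

The certificate is *$\zeta$-valid* for a system if the following hold in every episode.

- **(V1)** $T_k(\cdot|h,\pi_c(s))\cdot V_c\ge V_c(s)-\zeta$ whenever $h$ ends in $s$.
- **(V2)** Under any positional policy $\pi$, the limit loop $(I,Z)$ almost surely has $Z(s)\in\mathcal Z_c(s)$ for all $s\in I$ with $\pi(s)=\pi_c(s)$.

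One finite set of certificates serves for all abstractions, whatever their number of vertices.

**Lemma 4.1.** *For $0<\zeta\le1/K$ there is a set $\mathcal C$ of certificates, depending only on $S,A,\Omega,K,\zeta$, with*
$$\log|\mathcal C|\le n\log\Big(|A|(n+1)^3\big(n+1+nK\log(n/\zeta)\big)\Big)$$
*and with the following property. For every abstraction $U$, some $c\in\mathcal C$ has $V_c(s_{\rm init})\ge v^U-2/K$ and is $\zeta$-valid for every system for which $U$ is sound.*

**Bets and objections:** Fix $\mu\in\Delta(\mathcal C)$ and $\eta\in(0,1]$. A set $D\subseteq\mathcal C$ is *light* if $\mu(D)\le32\eta$. With a stake $\ell\in[0,\frac12]$, the gain of $c$ on a transition $(s,a,s')$ is
$$g_c(\ell;s,a,s')=y+y^2,\qquad y=\ell\,\mathbb I[\pi_c(s)=a]\,\big(V_c(s')-V_c(s)\big).$$
Note that $g_c\ge-\frac14$. We say that $c$ *objects* to a nonempty $Z\subseteq S$ at $(s,a)$ if $\pi_c(s)=a$ and $Z\notin\mathcal Z_c(s)$. The set $Z$ is *tolerated* at $(s,a)$ if its objectors form a light set.

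**Computing a policy:** A *plan* for $\mu$ is a positional policy $\pi$ together with a function $u:S\to[0,1]$ that has three properties.

- **(P1)** For each state $s$ and light set $D$, there are stakes $\ell_c$, equal to zero on $D$, such that
$$\sum_c\mu(c)\,g_c(\ell_c;s,\pi(s),s')\le\eta\,\big(u(s')-u(s)\big)\quad\text{for all }s'\in S.$$
- **(P2)** $u$ vanishes on every rejecting loop $(I,Z)$ in which each $Z(s)$ is tolerated at $(s,\pi(s))$.
- **(P3)** $u(s)\ge\sum_c\mu(c)V_c(s)-36\eta n|A|$ for all $s$.

By (P1), every fall in $u$ can be charged to the certificates, even after a light set of them has stopped betting. By (P2), a run that is rejected while $u$ stays positive refutes a set that is not light.

**Lemma 4.2.** *A plan exists for every finite set of certificates, every $\mu$ and every $\eta\in(0,1]$.*

**Executing the policy:** Alg. 1 runs a plan and then settles the bets. The bets are internal bookkeeping and do not affect the actions within the episode.

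> **Algorithm 1.**
>
> **Input:** $S,A,s_{\rm init},\Omega,K,H,\delta$.
>
> Take $\mathcal C$ from Lem. 4.1 with $\zeta=\delta/(8HK)$. Set $\iota=\log(4e|\mathcal C|/\delta)$, $\eta=\min\{1,\sqrt{\iota/(n|A|K)}\}$, $\alpha=1/32$ and $w_1\equiv1$.
>
> For $k=1,\dots,K$:
>
> 1. Normalize $w_k$ to a distribution $\mu$, and choose a plan $(\pi_k,u)$ for it.
> 2. Execute $\pi_k$. Observe $s_0,\dots,s_{N_k}$ and form a guess $(\hat I,\hat Z)$ of the limit loop.
> 3. Set all $X_c=0$ and $D=\emptyset$. For $t=0,\dots,N_k-1$, as long as $D$ is light:
>    - take the stakes that (P1) gives for $s_t$ and $D$;
>    - add $g_c(\ell_c;s_t,\pi_k(s_t),s_{t+1})$ to each $X_c$;
>    - add to $D$ every $c$ with $X_c\le-\log(3/2)$.
> 4. Set $w_{k+1}(c)=0$ if $c$ objects to $\hat Z(s)$ at $(s,\pi_k(s))$ for some $s\in\hat I$. Otherwise set
> $$w_{k+1}(c)=w_k(c)\,\frac{e^{\alpha\eta V_c(s_{\rm init})}}{1-\alpha+\alpha e^{-X_c}}.$$
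>
> If all weights vanish, reset them to one.

**Regret bound analysis:** Fix an optimal positional controller in the game of $U$, and let $t_G$ be the time at which $G$ is reached. Let $\tau_U$ be the maximum of $\mathbb E[t_G;\,t_G<\infty]$ over the deterministic positional strategies of the opponent. If the nonzero entries of the vertices of $U$ are at least $p$, then $\tau_U\le np^{-n}$. Indeed, whenever $G$ is reachable in the induced chain, it is reached within $n$ steps with probability at least $p^n$.

**Theorem 4.3.** *For every system, every until formula and every sound abstraction $U$, Alg. 1 applied to the stopped system satisfies, with probability at least $1-\delta$,*
$$R_U(K)\le C_0\,n\sqrt{|A|K\Lambda}+\frac{K\tau_U}{H}.$$

The choice $H=\max\{3,K\}$ needs no prior knowledge and makes the last term at most $\tau_U$.

### 4.2. Proof Outline for Thm. 4.3

An episode is *read correctly* if the guess equals the limit loop and $s_{N_k}$ lies on it. Let $Y_k\in\{0,1\}$ indicate that the run of episode $k$ is accepting, and let $W_k=\sum_cw_k(c)$. The total weight can grow substantially only when the learner succeeds.

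**Lemma 4.4.** *If episode $k$ is read correctly, then step 4 yields*
$$W_{k+1}\le W_k\exp\big(\alpha\eta\,(Y_k+37\eta n|A|)\big).$$

The weight of a valid certificate, on the other hand, grows at the rate that it promises. Comparing the two rates bounds the regret.

**Proposition 4.5.** *Suppose that each $N_k$ is a stopping time with conditional mean at most $2H$. Suppose also that all $K$ episodes are read correctly with probability at least $1-\delta/4$. Then for every sound $U$, with probability at least $1-\delta$,*
$$R_U(K')\le73\sqrt{n|A|K\iota}=O\big(n\sqrt{|A|K\Lambda}\big)\quad\text{for all }K'\le K.$$

Episodes of the stopped system are always read correctly, and stopping lowers the value of $U$ by at most $\tau_U/H$. Complete proofs are in App. B.

## 5. Regret-Free Learning for LTL

> **Problem 2.** Given the labeled set $S$, the actions $A$, an LTL formula $\varphi$ and $\delta$, achieve sublinear regret $R(K)$ with probability $1-\delta$.

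Take a deterministic parity automaton for $\varphi$ with state set $Q$ and transition function $\gamma$. The learner tracks the product, which has $n=|S||Q|$ states. With $L$ denoting the labeling, a sound abstraction lifts to the product through the map $s'\mapsto(s',\gamma(q,L(s')))$. The lift is sound and has the same value.

For MDPs one would now pass to reachability of the almost-surely winning states. This fails for abstractions. Suppose that the opponent may either stay forever in an accepting state or leave it for a fair lottery between winning and losing. The value is $1/2$, yet the opponent can keep the run out of the almost-surely winning states altogether. This is why plans treat probabilities and loops together.

A system *settles by $H$ with error $\varepsilon$* if the following holds for each of its kernels and each positional policy on the product. With probability at least $1-\varepsilon$, the product transitions $(s_t,s_{t+1})$ with $H\le t<2H$ are exactly those taken infinitely often. The system has *settling time* $t_0\ge1$ if this holds for every $H$ with $\varepsilon=2e^{-H/t_0}$. These are conditions on the system alone. Its abstractions need not satisfy them.

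> **Algorithm 2.** Run Alg. 1 on the product with $N_k=2H$. As the guess of the limit loop, use the transitions observed at times $H\le t<2H$.

**Theorem 5.1.** *Suppose that the system settles by $H$ with error $\delta/(4K)$. Then, with probability at least $1-\delta$, Alg. 2 satisfies*
$$R(K')\le C_0\,n\sqrt{|A|K\Lambda}\quad\text{for all }K'\le K.$$

**Corollary 5.2.** *There is a learner that is given only the data of Problem 2, uses $O(k)$ steps in episode $k$, and has the following guarantee. On every system with settling time $t_0$, with probability at least $1-\delta$, for all $K$,*
$$R(K)=O\Big(n\sqrt{|A|K\log(n|A|K/\delta)}+t_0\log(2t_0/\delta)\Big).$$

The next lemma gives two classes of settling systems. In both, the observed state is a measurable function of a hidden state.

**Lemma 5.3.**

*(a) Suppose that there are $N$ hidden states, and that each hidden state and action has a fixed set of successors. Suppose that each successor has conditional probability at least $p$, the probabilities being otherwise free to vary with the past. Then the system has settling time $O(mp^{-m}\log(m+1))$, where $m=N|Q|$.*

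*(b) Suppose that the hidden state is a fixed controlled Markov process on a Borel space, whose transitions have bounded densities with respect to a finite measure. Then the system has a finite settling time.*

Part (a) covers finite MDPs, finite partially observed MDPs, and drifting probabilities. Taking $H$ of order $t_0\log(8K/\delta)$ gives the comparison stated in Sec. 1. Part (b) needs no continuity of the dynamics, and the support of the noise may vary within a cell.

The settling assumption cannot simply be removed.

**Proposition 5.4.** *Let $\varphi=\Diamond\Box\neg\mathsf{bad}$. For every learner whose episodes are almost surely finite, there is a time-invariant system with five observed states and two actions on which $\limsup_KR(K)/K>0$ with probability greater than $1/3$.*

**Remark 5.5.** The polynomial bound also fails if $v^\sharp$ is replaced by the true optimum. This follows from the familiar combination lock (Krishnamurthy et al., 2016; Tian et al., 2021). The learner observes only a level in $\{1,\dots,m\}$, and succeeds if its $m$ actions spell a secret word. The system settles in $m$ steps, but each episode tests only one word. For a random secret, the expected regret against the true optimum is therefore $\Omega(\min\{K,|A|^m\})$.

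## 6. Discussion and Conclusions

We have shown that the performance certified by an abstraction can be attained online without knowing the abstraction and without the Markov property. This holds for reach-avoid tasks on all systems, up to a deadline term, and for LTL on settling systems.

The results have three limitations. The learner keeps exponentially many weights, and we make no claim of computational efficiency. Regret counts episodes, so slowly settling systems still require long experiments. Finally, we do not prove a matching lower bound in $n$.

## A. Settling

### A.1. Proof of Lem. 5.3

For $a\ge2$ we have $\min\{1,ae^{-x}\}\le2e^{-x/\log_2a}$. So it suffices to bound the error by a decaying exponential in $H$. Fix one of the finitely many positional policies on the product.

(a) The hidden product has a fixed graph on $m$ vertices. From any history, the run is in a bottom strongly connected component after $m$ more steps with probability at least $p^m$. Inside such a component, any given edge is taken within $m$ steps with probability at least $p^m$. Almost surely, then, the recurring edges are exactly those of the component entered. The observed window is correct if the component is entered by time $H$ and all its edges occur in the next $H$ steps. This fails with probability at most $(1+m^2)(1-p^m)^{\lfloor H/m\rfloor}$.

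(b) The hidden product is a Markov chain with a bounded density with respect to a finite measure, so it satisfies Doeblin's hypothesis. By Doob (1953, Ch. V, §5), there are finitely many disjoint absorbing sets and constants $a<\infty$, $\lambda<1$ with two properties.

- From any state, the chain is outside these sets at time $t$ with probability at most $a\lambda^t$.
- Each set splits into finitely many cyclically visited parts, carrying probability measures $\nu_1,\dots,\nu_d$. From any state of the set, the law at time $t$ is within $a\lambda^t$, in total variation, of the measure of the current part.

Within one such set, call an observed transition *charged* if it has positive one-step probability under some $\nu_i$. An uncharged transition occurs $t$ steps after entry with probability at most $a\lambda^t$. There are also $t_1$ and $q>0$ such that each charged transition occurs within $t_1$ steps, from any state of the set, with probability at least $q$.

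Hence the limit loop almost surely consists of the charged transitions. Splitting on whether an absorbing set has been entered by time $H/2$, the error is at most
$$a\lambda^{\lfloor H/2\rfloor}+n^2\sum_{t\ge H/2}a\lambda^t+n^2(1-q)^{\lfloor H/t_1\rfloor}.\qquad\blacksquare$$

### A.2. Proof of Prop. 5.4

The states are $s_{\rm init}$, wait, blip, win and lose. The last two are absorbing. The states blip and lose are labeled $\mathsf{bad}$. Actions matter only at $s_{\rm init}$. Action 1 leads to wait, and action 2 leads to win or lose with equal probability.

A system is specified by a finite or infinite sequence of times $1\le t_1<t_2<\cdots$ with gaps of at least two. At time $t_i$, wait moves to win with probability $2^{-i-3}$ and to blip otherwise. At other times wait stays put. The state blip always returns to wait.

Let $x_K$ be the sum, over $k\le K$, of the probability that $\pi_k$ chooses action 1.

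- For a finite sequence, take the convex hull of the finitely many laws at wait. In this abstraction blip is almost surely visited finitely often. So $v^\sharp=1$ and $R(K)=(K-x_K)/2$.
- For an infinite sequence, action 1 succeeds with probability at most $1/8$, while $v^\sharp\ge1/2$. So $R(K)\ge3x_K/8$.

Suppose that on all these systems $\limsup R(K)/K\le0$ with probability at least $2/3$. Given $t_1,\dots,t_i$, choose $K_i>K_{i-1}$ such that $x_{K_i}\ge K_i/2$ with probability at least $0.6$ on that finite system. Then choose $t_{i+1}$ so large that the first $K_i$ episodes all end before time $t_{i+1}$ with probability at least $0.9$.

The resulting infinite system agrees with the $i$-th finite one before time $t_{i+1}$. On it, therefore, $R(K_i)\ge3K_i/16$ with probability at least $1/2$ for every $i$. By the reverse Fatou lemma, this happens for infinitely many $i$ with probability at least $1/2$. This is a contradiction. $\blacksquare$

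## B. Proofs

### B.1. Proof of Lem. 4.1

Fix $U$. Let $V$ be the value function of its game and $\pi$ an optimal positional policy (Fact 3.1). A *move* is a pair $(s,p)$ with $p$ a vertex of $U(s,\pi(s))$. Every move satisfies $p\cdot V\ge V(s)$.

An *end component* is a set of moves whose source states and supports form a loop. The function $V$ vanishes on every rejecting end component, because the opponent can play its moves uniformly at random.

**Step 1: rounding the values.** Let $0=x_0<\dots<x_m$ list $V(S)\cup\{0\}$, so that $m\le n$. Put $x_i^+=(1-\zeta)x_i+\zeta i/n$, and let $V^+(s)=x_i^+$ when $V(s)=x_i$. Every move satisfies $p\cdot V^+\ge V^+(s)-\zeta$. The gaps $d_i=x_i^+-x_{i-1}^+$ lie in $[\zeta/n,1]$.

Let $\lambda=1-1/(nK)$, and let $\hat d_i$ be the integer power of $\lambda$ in $(\lambda^{m-i+1}d_i,\ \lambda^{m-i}d_i]$. Its exponent lies between $0$ and $J=n+nK\log(n/\zeta)$.

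Let $\psi$ be the piecewise linear function with $\psi(x_i^+)=\hat d_1+\dots+\hat d_i$. Its slopes increase and lie in $[1-1/K,1]$. Set $V'=\psi\circ V^+$. Then $V'$ takes values in $[0,1]$, orders the states as $V$ does, and has the same zeros. Also $V'\ge V-2/K$. By Jensen's inequality, every move satisfies
$$p\cdot V'\ge\psi(p\cdot V^+)\ge V'(s)-\zeta.\tag{1}$$

**Step 2: ranks.** We claim that every set $\mathcal N$ of moves admits a function $r:S\to\{1,\dots,n\}$ such that each $(s,p)\in\mathcal N$ satisfies one of the following:

- $r(z)<r(s)$ for some $z\in\operatorname{supp}p$;
- $(s,p)$ lies in an end component contained in $\mathcal N$, and $r$ is constant on $\operatorname{supp}p\cup\{s\}$.

Partition $S$ into blocks: the state sets of the maximal end components of $\mathcal N$, and singletons for the other states. Call a move of $\mathcal N$ *external* if it lies in no such component.

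Every nonempty collection of blocks contains a block all of whose external moves have a successor outside the collection. Otherwise, pick for each block an external move that stays in the collection, and add all non-external moves of these blocks. A bottom strongly connected component of the resulting graph is a union of blocks. It gives an end component containing an external move, which is impossible.

Remove such blocks one at a time, starting from the full collection, and number them in order of removal. This numbering proves the claim.

For each odd priority $j$ in use, apply the claim to the moves at states of priority at most $j$, and call the result $r_j$. Let $\mathbf r_j(s)$ be the vector of the $r_i(s)$ with $i\ge j$, listed by decreasing $i$. We compare these vectors lexicographically.

**Step 3: the certificate.** Let $\mathcal Z(s)$ consist of the nonempty sets $Z$ that satisfy the alternative in (C1) for $V'$ and, for each odd $j\ge\Omega(s)$ in use, one of the following:

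1. $\mathbf r_j(z)<\mathbf r_j(s)$ for some $z\in Z$;
2. $\mathbf r_j(z)=\mathbf r_j(s)$ for all $z\in Z$, and, if $\Omega(s)=j$, then $V'(s)=0$.

The family $\mathcal Z(s)$ is closed under unions.

For any function $V'$ and any ranks, this definition gives (C2). Indeed, consider a loop as in (C2), with largest priority $j$. Its states of maximal $V'$ are closed under successors, so $V'$ is constant on the loop. Its states of minimal $\mathbf r_j$ are also closed under successors, so $\mathbf r_j$ is constant. At a state of priority $j$, case 2 then gives $V'=0$. Thus $c=(\pi,V',\mathcal Z)$ is a certificate.

**Step 4: validity.** Property (V1) follows from (1) by taking convex combinations.

For (V2), we first show that $\operatorname{supp}p\in\mathcal Z(s)$ for every move $(s,p)$. The alternative in (C1) follows from $p\cdot V\ge V(s)$. Fix an odd $j\ge\Omega(s)$ in use. If some $r_i$ with $i\ge j$ is not constant on $\operatorname{supp}p\cup\{s\}$, take the largest such $i$. Step 2 then gives case 1. Otherwise $\mathbf r_j$ is constant there, and the move lies in an end component with priorities at most $j$. If $\Omega(s)=j$, that component is rejecting, so $V'(s)=0$. This is case 2.

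Now take a run under a positional policy that agrees with $\pi$ at a recurring state $s$. At each visit $t$ to $s$, write the law of the next state as $\sum_p\omega_t(p)\,p$, a convex combination of the vertices. By Lévy's conditional Borel–Cantelli lemma, almost surely $s\to z$ recurs if and only if $\sum_t\sum_p\omega_t(p)p(z)=\infty$. So $Z(s)$ is the union of the supports of the vertices with $\sum_t\omega_t(p)=\infty$. It therefore belongs to $\mathcal Z(s)$.

**Step 5: counting.** The function $V'$ is determined by the level of each state and by at most $n$ exponents. This leaves at most $(n+1)^n(J+1)^n$ choices.

The ranks matter only through comparisons of the vectors $\mathbf r_j$. To record these, sort the states by the longest vector and note, for each adjacent pair, the first coordinate in which they differ, if any. This leaves at most $n!(n+1)^n$ choices.

There are $|A|^n$ policies. Let $\mathcal C$ contain every certificate that Step 3 builds from such data with $V'\le1$. $\blacksquare$

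### B.2. Proof of Lem. 4.2

For $p\in\Delta(S)$ define
$$\kappa_c(s,a,p)=\max_{0\le\ell\le1/2}\big(-p\cdot g_c(\ell;s,a,\cdot)\big),\qquad F(s,a,p)=\min_{D\text{ light}}\sum_{c\notin D}\mu(c)\kappa_c(s,a,p).$$
Both are nonnegative and continuous in $p$. Expected gains are convex in the stakes and linear in $p$. By the minimax theorem, applied for each $s$ and $D$, property (P1) follows from
$$\eta\,\big(u(s)-p\cdot u\big)\le F(s,\pi(s),p)\quad\text{for all }s\text{ and }p.\tag{2}$$

**Step 1: an auxiliary game.** Fix $\beta>0$ and a finite $\beta$-net of $\Delta(S)$. Fix $\xi\in(0,\frac12)$ smaller than half of every positive difference $V_c(z)-V_c(s)$ with $c\in\mathcal C$.

At $s$ the controller chooses an action $a$. The opponent then makes one of three kinds of move.

- *Concede.* The play ends with payoff $1$.
- *Forecast* a distribution $p$ from the net. Put $b=\beta+F(s,a,p)/(2\eta)$. With probability $b/(1+b)$ the play ends with payoff $2$. Otherwise the next state is drawn from $p$.
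- *Offer* a set $Z$ that is tolerated at $(s,a)$. The controller picks $z\in Z$, and the next state is drawn from $q_z=(1-\xi)\mathbf 1_z+\xi\,\mathrm{Unif}(Z)$.

An infinite play pays $1$ if it is accepting and $0$ otherwise. Represent the two endings by absorbing vertices with new colors, and give intermediate vertices the lowest color. Then Fact 3.1 applies.

Fix optimal positional strategies for both players. Let $\pi$ be the controller's choice of actions, and let $u$ be the value on $S$. Since the opponent can concede, $0\le u\le1$.

**Step 2: the controller's strategy.** Every move at $(s,\pi(s))$ is worth at least $u(s)$. A forecast is worth $(2b+p\cdot u)/(1+b)$. So every $p$ in the net satisfies
$$u(s)-p\cdot u\le b\,(2-u(s))\le2\beta+F(s,\pi(s),p)/\eta.\tag{3}$$
On a loop as in (P2), the opponent can always offer $Z(s)$. The play then visits exactly the states of the loop infinitely often, and pays $0$. The controller's strategy is optimal, so $u=0$ on the loop. This proves (P2).

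**Step 3: the opponent's strategy.** At every pair $(s,a)$, the opponent's chosen move is worth at most $u(s)$. We attach a light set to this move: a minimizer in the definition of $F$ for a forecast, the objectors for an offer, and $\emptyset$ for a concession. The union $D^*$ of these sets has $\mu(D^*)\le32\eta n|A|$.

If the chosen move is a forecast $p_{s,a}$, then
$$\sigma_{s,a}:=u(s)-p_{s,a}\cdot u\ \ge\ b\,(2-u(s))\ \ge\ b\ >\ F(s,a,p_{s,a})/(2\eta).$$
Let $\rho_c=\sum\kappa_c(s,a,p_{s,a})/\sigma_{s,a}$, where the sum is over the pairs at which a forecast is chosen. Then
$$\sum_{c\notin D^*}\mu(c)\rho_c\le2\eta n|A|.$$
Property (P3) therefore follows once we show that
$$V_c\le u+2\rho_c\quad\text{for all }c\notin D^*.\tag{4}$$

**Step 4: a maximum principle.** Inequality (4) is trivial if $\rho_c\ge\frac12$. Otherwise take $\theta\in(\rho_c,\frac12]$ and put
$$f(x)=(1-2\theta)x+\theta x^2.$$
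On $[0,1]$ this function is convex and strictly increasing, with $0\le f'\le1$ and $x-\theta\le f(x)\le x$. It suffices to show that $\chi=f\circ V_c-u$ is nowhere positive, and then to let $\theta\downarrow\rho_c$.

Suppose that $\max\chi>0$, and let $M$ be the set of maximizers. Each $s\in M$ has $V_c(s)>0$ and $u(s)<1$. Consider the opponent's move at $(s,a)$ with $a=\pi_c(s)$. It is not a concession, because $u(s)<1$.

Suppose that it is a forecast $p$. Write $d(s')=V_c(s')-V_c(s)$. Using the stake $\ell=\theta$ in the definition of $\kappa_c$ gives $p\cdot(d+\theta d^2)\ge-\kappa_c/\theta$. Moreover,
$$f(V_c(s'))-f(V_c(s))=f'(V_c(s))\,d(s')+\theta d(s')^2\ge f'(V_c(s))\big(d(s')+\theta d(s')^2\big).$$
Since $\kappa_c\le\rho_c\sigma_{s,a}$, we obtain
$$p\cdot\chi-\chi(s)\ge\sigma_{s,a}-\kappa_c/\theta>0.$$
This contradicts the maximality of $\chi(s)$.

So the move is an offer $Z(s)$. As $c\notin D^*$, we have $Z(s)\in\mathcal Z_c(s)$. We also have $q_z\cdot u\le u(s)$ for every $z\in Z(s)$.

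If some $z\in Z(s)$ had $V_c(z)>V_c(s)$, the choice of $\xi$ would give $q_z\cdot V_c>V_c(s)$. Jensen's inequality would then give $q_z\cdot\chi>\chi(s)$, again a contradiction. By (C1), therefore, $V_c$ equals $V_c(s)$ on $Z(s)$. Hence $q_z\cdot\chi\ge\chi(s)$, which forces $Z(s)\subseteq M$.

A bottom strongly connected component of these offers on $M$ is a loop on which $V_c>0$. By (C2) it is not rejecting. By playing $\pi_c$ there, the controller earns $1$ against an optimal opponent. This contradicts $u<1$ on $M$, and proves (4).

**Step 5: the limit.** Let $\beta\to0$ along a sequence on which $\pi$ is constant and $u$ converges. Properties (P2) and (P3) pass to the limit. By continuity of $F$, inequality (3) becomes (2). $\blacksquare$

### B.3. Proof of Lem. 4.4

Let $D$ and $X_c$ have their values at the end of step 3. Let $O$ be the set of objectors in step 4, and let $s^*$ be the state at which betting ended. Summing (P1) along the run gives
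$$\sum_c\mu(c)X_c\le\eta\,\big(u(s^*)-u(s_{\rm init})\big).\tag{5}$$
We also have
$$u(s^*)\le Y_k+\frac{\mu(D\cup O)}{32\eta}.\tag{6}$$
This is clear if $Y_k=1$ or if $D\cup O$ is not light. In the remaining case betting never stopped, so $s^*=s_{N_k}$ lies on the limit loop. That loop is rejecting and all its sets are tolerated. Hence $u(s^*)=0$ by (P2).

Put $z_c=1-e^{-X_c}$. A certificate stops betting once $e^{-X_c}\ge3/2$, and a single gain is at least $-1/4$. So $e^{-X_c}\le\frac32e^{1/4}<2$, and $z_c\in(-1,1)$. On this interval
$$X_c=-\log(1-z_c)\ge z_c+z_c^2/4.$$

Let $a_c=\alpha\eta\,(V_c(s_{\rm init})-Y_k)$, and let $m_c$ be $e^{-\alpha\eta Y_k}$ times the factor by which step 4 multiplies $w_k(c)$. We use the inequalities $-\log(1-x)\le x+x^2$ and $e^x\le1+x+x^2$, both valid for $|x|\le\frac12$. For $c\notin O$ they give
$$m_c=\frac{e^{a_c}}{1-\alpha z_c}\le1+a_c+2a_c^2+\alpha z_c+4\alpha^2z_c^2\le1+a_c+2a_c^2+\alpha X_c-\frac{\alpha z_c^2}{8}.$$
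On $D$ we have $z_c\le-\frac12$. Therefore
$$m_c\le1+a_c+2a_c^2+\alpha X_c-\frac{\alpha}{32}\,\mathbb I[c\in D\cup O].$$
This also holds for $c\in O$, where $m_c=0$ and the right-hand side is positive.

Averaging over $\mu$ and applying (5), (6) and (P3), we get
$$\sum_c\mu(c)m_c\le1+\alpha\eta\Big(\sum_c\mu(c)V_c(s_{\rm init})-u(s_{\rm init})\Big)+2\alpha^2\eta^2\le1+37\alpha\eta^2n|A|.$$
The left-hand side equals $e^{-\alpha\eta Y_k}W_{k+1}/W_k$. $\blacksquare$

### B.4. Proof of Prop. 4.5

If $\iota>n|A|K$, the claimed bound exceeds $K$ and is trivial. So let $\eta=\sqrt{\iota/(n|A|K)}$. Let $c$ be the certificate that Lem. 4.1 gives for $U$, and let $X^{(k)}$ be its total gain in episode $k$.

Each stake is determined before the transition on which it is placed. For $|y|\le\frac12$ we have $e^{-y-y^2}\le1-y$. By (V1), the conditional mean of $1-y$ is at most $e^\zeta$. Optional stopping for nonnegative supermartingales shows that $e^{-X^{(k)}-\zeta N_k}$ has mean at most one, conditionally on the earlier episodes. Hence
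$$\prod_{k\le K'}\big(1-\alpha+\alpha e^{-X^{(k)}}\big)e^{-\zeta N_k}$$
is a nonnegative supermartingale in $K'$.

Each of the following four events has probability at least $1-\delta/4$.

- This product stays below $4/\delta$, by Ville's inequality.
- $\zeta\sum_{k\le K}N_k\le1$, by Markov's inequality.
- $\sum_{k\le K'}(Y_k-v_k)\le\sqrt{2K\iota}$ for all $K'\le K$, by the maximal Azuma–Hoeffding inequality. Here the filtration includes the infinite runs of the earlier episodes.
- All episodes are read correctly, by assumption.

We work on their intersection. By (V2), almost surely $c$ never objects. Its weight thus stays positive, and no reset occurs. The first two events give
$$\log w_{K'+1}(c)\ge\alpha\eta K'V_c(s_{\rm init})-\log(4e/\delta).$$
Lem. 4.4 gives
$$\log w_{K'+1}(c)\le\log W_{K'+1}\le\log|\mathcal C|+\alpha\eta\sum_{k\le K'}Y_k+37\alpha\eta^2n|A|K.$$
Combining the two,
$$K'V_c(s_{\rm init})-\sum_{k\le K'}Y_k\le\frac{32\iota}{\eta}+37\eta n|A|K=69\sqrt{n|A|K\iota}.$$
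Replacing $Y_k$ by $v_k$ and $V_c(s_{\rm init})$ by $v^U$ adds at most $\sqrt{2K\iota}+2$. Finally, Lem. 4.1 gives $\iota=O(n\Lambda)$. $\blacksquare$

### B.5. Proof of Thm. 4.3

At non-absorbing states put
$$U_H(s,a)=(1-1/H)\,U(s,a)+\mathbf 1_\bot/H,$$
and use self-loops at absorbing states. This abstraction is sound for the stopped system.

Fix the optimal controller used to define $\tau_U$. In the game of $U_H$, the opponent has a deterministic positional best reply to it. Under the corresponding strategies in the game of $U$,
$$v^{U_H}\ge\mathbb E\big[(1-1/H)^{t_G};\,t_G<\infty\big]\ge\mathbb P(t_G<\infty)-\tau_U/H\ge v^U-\tau_U/H.$$

Episodes of the stopped system have mean length at most $H$ and are read correctly. The acceptance probability of $\pi_k$ in the stopped system is at most $v_k$. Now apply Prop. 4.5 to $U_H$. $\blacksquare$

### B.6. Proofs of Thm. 5.1 and Cor. 5.2

For the theorem, choose a sound $U$ with $v^U\ge v^\sharp-1/K$ and lift it to the product. If the observed window equals the limit loop, then $s_{2H}$ lies on that loop. By a union bound, all episodes are read correctly with probability at least $1-\delta/4$. Prop. 4.5 applies, and $R(K')\le R_U(K')+1$.

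For the corollary, run Alg. 2 afresh in phases $i=1,2,\dots$, with $K_i=2^i$, $H_i=2^{i+1}$ and $\delta_i=2^{-i}\delta$. The hypothesis of Thm. 5.1 holds in phase $i$ whenever
$$2^{i+1}\ge t_0\log(8\cdot4^i/\delta).$$
The phases in which this fails contain $O(t_0\log(2t_0/\delta))$ episodes in total, and each episode contributes at most one to the regret. In all other phases, the bounds of Thm. 5.1 hold simultaneously with probability at least $1-\delta$. They also cover an incomplete last phase. Summing them over the phases up to episode $K$ gives the stated bound. $\blacksquare$
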